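# The Golden Ratio Threshold for No-Descent Convergence Tests Subject to Box Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A minimization procedure can be stopped when none of a set of feasible trial steps, each of length at least $\delta$, gives descent. For an unconstrained convex quadratic with condition number $\kappa$, Brayton and Cullum showed that the $2n$ coordinate steps locate the minimizer to within a multiple of $\kappa\delta$, and that $2n$ eigenvector steps remove the factor $\kappa$. We determine the exponential growth rate of the number of steps needed to remove this factor on a box, when the steps may depend on the Hessian but not on the gradient. The rate is the golden ratio $\varphi$. For large $n$ and boxes with sufficiently long sides, any $(\varphi-\epsilon)^n$ steps leave a worst case error of at least $c_\epsilon\kappa\delta$. Suitably chosen $(\varphi+\epsilon)^n$ steps leave an error of at most $\delta$ times a polynomial in $n$, for every smooth convex function whose Hessian is within a factor of two of a given positive definite matrix. An exponential lower bound with a smaller base also holds for adaptive procedures that use inexact function and gradient values.

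## Introduction

Suppose that a strongly convex function $f$ is being minimized on a box $C=\{z\in\mathbb R^n \mid a_j\le z_j\le b_j\}$, whose bounds may be infinite. We have an iterate $x\in C$, and we must decide whether it is close to the minimizer $x_{opt}$. When evaluations contain errors, comparisons at very close points are unreliable, so a minimal step $\delta>0$ is imposed.

Call a step $s$ *admissible* if $x+s\in C$ and $\|s\|_\infty\ge\delta$. A *test* at $x$ is a finite set $D$ of admissible steps. The function $f$ *passes* the test if

$$f(x+s)\ge f(x)\qquad\text{for all } s\in D. \tag{1}$$

A test may depend on $C$, $x$, $\delta$ and the Hessian, or an approximation to it. It may not depend on the gradient. Steps bent onto the box are allowed, provided that they remain admissible. So are steps chosen one at a time with the knowledge that the earlier ones failed. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|s\|_Q^2=s^TQs$, and $\varphi=(1+\sqrt5)/2$.

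Brayton and Cullum [1] terminate their box constrained quasi-Newton algorithm with such a test. They analyze it for an unconstrained quadratic whose Hessian $Q$ has condition number $\kappa$. With their parameter scales set to 1, their Theorem 6 gives $\|x-x_{opt}\|\le\sqrt n\,\kappa\delta/2$ for the coordinate steps. Their Theorem 7 gives $\|x-x_{opt}\|\le n\delta/2$ for steps along the eigenvectors of $Q$. They therefore suggest using the eigenvectors of the Hessian approximation. We ask what it costs to obtain a bound of the second kind when the box is present.

**Theorem 1.** For each $0<\epsilon<1/2$ there are positive constants $c$, $A$ and $n_0$ such that the following hold for all $n\ge n_0$ and $\delta>0$.

(a) Let $\kappa\ge1$, and let $x$ be a vertex of a box whose sides have length at least $c\kappa\delta$. There is a matrix $Q\succ0$ of condition number at most $\kappa$ such that every test with at most $(\varphi-\epsilon)^n$ steps is passed by a quadratic with Hessian $Q$ and
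$$\|x-x_{opt}\|\ge c\kappa\delta .$$

(b) Let $G\succ0$, and let $x$ be any point of a box whose sides are longer than $2n^A\delta$. There is a test with at most $(\varphi+\epsilon)^n$ steps with the following property. If $f$ is twice continuously differentiable, $G\preceq\nabla^2f\preceq2G$ on $C$, and $f$ passes the test, then
$$\|x-x_{opt}\|\le n^A\delta .$$

The closest later work is the analysis of unsuccessful iterations in direct search. Lewis and Torczon [2] treat coordinate steps on a box. Dolan, Lewis and Torczon [3] and Kolda, Lewis and Torczon [4] bound stationarity measures by the step length, without and with linear constraints. See [5] for a recent survey. The distance bounds obtained in this way contain the condition number. Frimannslund and Steihaug [6] align the steps with estimated Hessian eigenvectors in the unconstrained case. We know of no earlier bound on the size of a condition-free test on a box.

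For a linear objective, an exact local test must contain every edge direction at a vertex. This is familiar from work on test sets and exact neighborhoods (Graver [7], Savage [8]), and our first lower bound adapts the idea. A vertex of a box has only $n$ edges, but an ill-conditioned Hessian effectively confines the motion to a section of the box, which can have many more. The harder part is to match this count from above, with constants independent of the Hessian.

In Section 2 we examine the two tests of [1]. In Section 3 we collect the facts about polytopes that we need. Section 4 proves Theorem 1(a), and Section 5 treats procedures that use inexact values. Section 6 gives a simple condition-free test whose size grows like $2^n$. In Section 7 we reduce the base to $\varphi$ and prove Theorem 1(b).

In all proofs we translate so that $x=0$ and $f(0)=0$, and we write $g=\nabla f(0)$.

## 2. The Coordinate and Eigenvector Tests.

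The coordinate estimate survives the addition of the box. Estimates of this type are known [1], [4]. We include a proof for comparison with the lower bounds.

**Theorem 2.** If a strictly convex quadratic with condition number $\kappa$ passes the test consisting of the feasible steps among $\pm\delta e_j$, then $\|x-x_{opt}\|\le2\sqrt n\,\kappa\delta$.

**Proof of Theorem 2.** Scale $f$ so that its Hessian $Q$ has eigenvalues in $[1,\kappa]$. Write $x_{opt}=u=u'+u''$, where $u'$ contains the entries of magnitude at least $\delta$. Then $\|u''\|\le\sqrt n\,\delta$.

For each nonzero entry of $u'$ the step $\operatorname{sign}(u_j)\delta e_j$ is feasible, so (1) gives $-u_jg_j\le|u_j|\kappa\delta/2$. Moving $u_j$ toward 0 is also feasible, so optimality gives $u_j(g+Qu)_j\le0$. Since $u'\perp u''$,
$$\|u'\|^2\le u'^TQu'=u'^TQu-u'^T\left(Q-\tfrac\kappa2I\right)u''\le\sqrt n\,\kappa\delta\,\|u'\| .$$
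Adding the bounds on $\|u'\|$ and $\|u''\|$ gives the result. Q.E.D.

The eigenvector estimate is more fragile. Even without constraints, it does not carry over to an approximate Hessian.

**Example 1.** For $0<\theta<1$ let
$$G=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\qquad Q=\begin{pmatrix}1&-\theta\sqrt\kappa\\-\theta\sqrt\kappa&\kappa\end{pmatrix},\qquad x_{opt}-x=\frac\delta2\begin{pmatrix}\theta\sqrt\kappa\\1\end{pmatrix}.$$
Then $(1-\theta)G\preceq Q\preceq(1+\theta)G$ and $g=-(0,(1-\theta^2)\kappa\delta/2)^T$. No admissible step along an eigenvector of $G$ gives descent. Yet the error exceeds $\theta\sqrt\kappa\,\delta/2$, which is unbounded for each fixed $\theta$.

The test of Section 7 does not have this defect.

## 3. Counting Vertices and Edges.

For $1\le d<q$ define
$$U(q,d)=\binom{q-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{q-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1},\qquad V_q=\max_{1\le d<q}U(q,d),$$
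and put $V_1=1$. For example, $V_{10}=50$ and $V_{20}=4290$. We use two classical results, both of which can be found in Ziegler [9].

**A. The upper bound theorem** (McMullen [10], in polar form). A $d$-dimensional polytope with at most $q$ facets has at most $U(q,d)$ vertices and at most $dU(q,d)/2$ edges.

**B. Gale's evenness condition.** Call a subset of $\{1,\dots,q\}$ *alternating* if its elements, in increasing order, alternate in parity. The alternating subsets of size $q-d$ are the complements of the facets of the cyclic $d$-polytope, and there are $U(q,d)$ of them.

The sum $\sum_j\binom{q-j}{j}$ is a Fibonacci number lying in $[\varphi^{q-1},\varphi^q]$. It has at most $q$ nonzero terms, each at most $V_q$. Each of the two terms of $U(q,d)$ is at most this sum. Hence
$$\varphi^{q-1}/q\le V_q\le2\varphi^q. \tag{2}$$

By an *edge* of a polyhedron we mean any one-dimensional face, bounded or not. All faces below are nonempty.

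**Lemma 1.** A polyhedron defined by linear equations and at most $q$ linear inequalities has at most $V_{q+1}$ vertices and at most $(q+1)V_{q+1}$ edges.

**Proof of Lemma 1.** If the polyhedron contains no line, bound the sum of its slacks by a large number. The result is a polytope with at most $q+1$ facets, which retains every vertex and a segment of every edge. Now apply A.

If the polyhedron contains a line, it has no vertices. It has edges only if it is the product of a line with a polyhedron containing no line. Its edges then correspond to the vertices of that polyhedron. Q.E.D.

## 4. A Lower Bound for All Tests.

**Theorem 3.** For each integer $h\ge2$ there is a constant $c_h>0$ with the following property. Let $1\le\ell\le r$ be integers, let $\kappa\ge1$, and put $R=c_h(\ell/r)\kappa\delta$. Suppose that $hr$ of the variables are on a bound at $x$, and that the corresponding sides of $C$ have length at least $R$. Then there is a symmetric matrix $Q$ with eigenvalues in $[1,\kappa]$ such that every test $D$ with
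$$|D|\binom r{\ell-1}<V_h^{\,r-\ell+1} \tag{3}$$
is passed, with strict inequalities, by a quadratic with Hessian $Q$ and $\|x-x_{opt}\|=R$.

**Proof of Theorem 3.** After reflections, the $hr$ variables have lower bound 0. Divide them into $r$ blocks of $h$ variables each.

We first describe one block. By B, there is a size $\nu\ge1$ for which $\{1,\dots,h\}$ has $V_h$ alternating subsets. Let
$$N_0=\Big\{v\in\mathbb R^h\ \Big|\ \sum_j(-1)^jj^{\,i}v_j=0,\quad 0\le i\le\nu-2\Big\}.$$
For an alternating set $S$ of size $\nu$, let $v^S$ be supported on $S$, with entries summing to 1 and proportional to $1/\prod_{l\in S,\,l\ne j}|j-l|$.

The divided difference on $S$ of a polynomial of degree at most $\nu-2$ vanishes. The signs of its coefficients alternate along $S$, as do the signs $(-1)^j$. Therefore $v^S\in N_0$.

Vandermonde matrices are nonsingular, so $N_0$ contains no nonzero vector with fewer than $\nu$ nonzero entries. By compactness there is a $\gamma\in(0,1]$, depending only on $h$, such that
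$$\operatorname{dist}(v,N_0)\ge\gamma\|v\|\quad\text{whenever $v$ has fewer than $\nu$ nonzero entries.} \tag{4}$$
Put $c_h=\gamma^2/(40h)$.

Let $N\subset\mathbb R^n$ consist of the vectors that vanish outside the blocks, have every block in $N_0$, and have the same sum in every block. Let $Q$ act as $I$ on $N$ and as $\kappa I$ on $N^\perp$. Then
$$s^TQs\ge\kappa\operatorname{dist}(s,N)^2 . \tag{5}$$

Given $D$, choose alternating sets $S_1,\dots,S_r$ of size $\nu$ independently and uniformly. Say that a step *matches* block $i$ if its support in that block is exactly $S_i$. A fixed step matches at least $r-\ell+1$ blocks with probability at most $\binom r{\ell-1}V_h^{-(r-\ell+1)}$. By (3), we can fix the sets so that every step of $D$ fails to match at least $\ell$ blocks.

Let $u\in N$ be the positive multiple of $(v^{S_1},\dots,v^{S_r},0)$ with norm $R$. Let $O$ be the set of indices in the blocks at which $u$ vanishes. For $M>0$ define
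$$f(s)=M\sum_{j\in O}s_j-u^Ts+\tfrac12s^TQs .$$
Since $Qu=u$, we have $\nabla f(u)=M\sum_{j\in O}e_j$. Thus $u$ minimizes $f$ on $C$. Take $M$ so large that $f(s)>0$ for every $s\in D$ with a positive entry in $O$.

Consider any other $s\in D$. Its block $s^i$ is supported in $S_i$, so at least $\ell$ of its blocks have fewer than $\nu$ nonzero entries. Let $z$ be the orthogonal projection of $s$ onto $N$, and let $\tau$ be the common block sum of $z$. Put $\Delta=\|s-z\|$ and $\Delta_i=\|s^i-z^i\|$. For each of those $\ell$ blocks, (4) gives
$$|\tau|\le\sqrt h\,(\|s^i\|+\Delta_i)\le2\sqrt h\,\Delta_i/\gamma .$$
Hence $\ell\tau^2\le4h\Delta^2/\gamma^2$.

Every block of $s$ is nonnegative, so $\|s^i\|\le\sum_js^i_j\le|\tau|+\sqrt h\,\Delta_i$. Outside the blocks, $s$ agrees with $s-z$. Therefore
$$\|s\|^2\le2r\tau^2+2h\Delta^2\le\frac{10hr}{\ell\gamma^2}\,\Delta^2 .$$
Using (5) and $\|s\|\ge\delta$, we obtain
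$$f(s)\ge-R\|s\|+\frac{\kappa\ell\gamma^2}{20hr}\|s\|^2\ge R\|s\|>0 .$$
Q.E.D.

The case $r=\ell=1$, $h=q$ says that with $q\ge2$ variables on their bounds, fewer than $V_q$ steps cannot improve on the linear dependence on $\kappa$ in Theorem 2. Taking many small blocks makes the constant independent of the dimension.

**Proof of Theorem 1(a).** By (2), we can choose $h$ large and $\theta\in(0,1)$ small so that $(V_h^{1-\theta}/2)^{1/h}>\varphi-\epsilon$. Take $r=\lfloor n/h\rfloor$ and $\ell=\lceil\theta r\rceil$. For large $n$,
$$V_h^{\,r-\ell+1}\Big/\binom r{\ell-1}\ge\left(V_h^{1-\theta}/2\right)^r>(\varphi-\epsilon)^n .$$
The proof of Theorem 3 applies unchanged to any smaller positive $R$. We may therefore take $R=c\kappa\delta$ with $c=c_h\theta$. Q.E.D.

## 5. Procedures That Use Inexact Values.

A procedure that knows $Q$ and $g$ exactly can compute $x_{opt}$. One might hope that approximate function and gradient values would also overcome the lower bound. The next theorem shows that exponentially many evaluations may still be needed. It hides a random choice below the error level by concentration, a device used by Singer and Vondrák [11] for general convex functions.

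**Theorem 4.** Let $q$ be even, $0<\rho\le1$, $\kappa\ge1$ and $m\ge1$, with $\ln(4m)\le\rho^2q/128$. Put
$$R=\frac{\rho\kappa\delta}{64}\sqrt{\frac q{\ln(4m)}} .$$
Suppose that $q$ variables are on a bound at $x$, and that the corresponding sides have length at least $R$. There is a quadratic $f_0$, minimized on $C$ at $x$, whose Hessian has eigenvalues in $[1,\kappa]$, with the following property. For any $m$ admissible steps there is a quadratic $f$ with the same Hessian such that $f(x)=f_0(x)=0$ and:

(a) the minimizer of $f$ on $C$ is at distance $R$ from $x$;

(b) at each of the $m$ trial points, $f>0$ and $|f-f_0|\le\rho f$;

(c) $\|\nabla f-\nabla f_0\|_\infty\le\rho\kappa\delta/16$ everywhere.

**Proof of Theorem 4.** Let $q=2r$, and assume that the first $q$ variables have lower bound 0. For $j\le r$ put $w_j=s_j+s_{r+j}$ and $y_j=s_j-s_{r+j}$. Let $W=\sum_jw_j$, and let $s''$ contain the last $n-q$ entries of $s$. Define
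$$N=\{s\mid w_1=\dots=w_r,\ s''=0\},$$
and construct $Q$ from $N$ as in Section 4. Then
$$\Delta^2:=\operatorname{dist}(s,N)^2=\tfrac12\left(\|w\|^2-W^2/r\right)+\|s''\|^2 .$$
For feasible $s$ the first $q$ entries are nonnegative, so
$$\|y\|\le\|s\|,\qquad \|s\|^2\le\|w\|^2+\|s''\|^2\le2\Delta^2+W^2/r . \tag{6}$$

Put $\beta=\sqrt{2\ln(4m)}$ and $t=\rho\kappa\delta/(32\beta)$. For $\sigma\in\{\pm1\}^r$ define
$$f_0(s)=tW+\tfrac12s^TQs,\qquad f(s)=f_0(s)-2t\,\sigma^Ty .$$
The function $f_0$ is minimized at 0, and (c) holds because $\beta\ge1$.

In each pair $\{j,r+j\}$, the gradient of $f$ at 0 has one entry $-t$ and one entry $3t$. Let $u$ equal $t$ at the entries of the first kind and 0 elsewhere. Then $u\in N$, so $Qu=u$, and $u$ satisfies the optimality conditions for $f$. Its norm is $t\sqrt r=R$, which proves (a).

For a uniformly random $\sigma$, Hoeffding's inequality gives $\Pr(|\sigma^Ty|>\beta\|y\|)\le2e^{-\beta^2/2}=1/(2m)$. We can therefore fix $\sigma$ so that $|f(s)-f_0(s)|\le2t\beta\|s\|$ at all $m$ steps. For each step there are two cases.

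If $W^2\ge r\|s\|^2/2$, the assumption on $m$ gives
$$f_0(s)\ge t\sqrt{r/2}\,\|s\|\ge4t\beta\|s\|/\rho .$$
Otherwise (6) gives $\Delta^2\ge\|s\|^2/4$, and (5) gives
$$f_0(s)\ge\kappa\delta\|s\|/8=4t\beta\|s\|/\rho .$$
In both cases $|f-f_0|\le\rho f_0/2$. Hence $f\ge f_0/2>0$, and (b) follows. Q.E.D.

Thus, suppose that a deterministic procedure is given exact values of $f_0$ and its gradient, and accepts $x$ after $m$ adaptively chosen admissible steps. The same answers are valid for $f$, to within the errors in (b) and (c). The procedure then accepts a point at distance $R$ from the minimizer.

Taking $\rho=1$ and $q=n$ even, we also see that no test with $m\le e^{n/128}/4$ steps improves the worst case estimate of Theorem 2 by more than a factor $128\sqrt{\ln(4m)}$.

## 6. A Test with One Step for Each Face.

We now construct tests. Fix $K\ge1$, and suppose that at most $q$ of the bounds lie within distance $K\delta$ of $x=0$. Let $\hat C$ be the set defined by these bounds alone. Define the $2n$ *slices*
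$$P_{i,\pm}=\{s\mid Ks\in\hat C,\ s_i=\pm\delta\},$$
and discard the empty ones. Each slice is defined by one equation and at most $q$ inequalities, and does not contain 0.

For $s$ in a slice, put $\bar s=\delta s/\|s\|_\infty$. This step lies on the segment from 0 to $Ks$, so it is in $\hat C$. It also satisfies the remaining bounds, which are farther away than $\delta$. Hence $\bar s$ is admissible.

Suppose that $\nabla^2f\preceq B$ on $C$, where $B\succ0$. Since $\bar s$ is a multiple of $s$ by a factor in $(0,1]$, Taylor's theorem shows that
$$f(\bar s)\ge0\quad\text{implies}\quad g^Ts\ge-\tfrac12\|s\|_B^2 . \tag{7}$$

The next lemma says that a distant minimizer can be detected at one of finitely many points, which do not depend on $g$.

**Lemma 2.** Let $Q\succ0$. Suppose that the minimizer of $g^Ts+\frac12s^TQs$ on $C$ has $\infty$-norm at least $K\delta$. Then some slice has a face $F$ whose point $p$ of least $Q$-norm satisfies
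$$g^Tp\le-K\|p\|_Q^2 . \tag{8}$$

**Proof of Lemma 2.** Replace $g$ by $\tau g$. The minimizer is then the projection of $-\tau Q^{-1}g$ onto $C$ in the $Q$-norm. It is continuous in $\tau$ and vanishes at $\tau=0$. Choose $\tau\in(0,1]$ so that this minimizer $u$ has $\|u\|_\infty=K\delta$.

The point $v=u/K$ lies in a slice, and every bound active at $u$ is one of those defining $\hat C$. Let $F$ be the face of this slice on which $s_j=v_j$ whenever $u_j$ is on a bound.

The vector $\lambda=\tau g+Qu$ vanishes in all other coordinates. Also $\lambda^Tu\le0$, because $u$ is optimal and $0\in C$. Hence $\lambda^Tp=\lambda^Tv\le0$. Since $v\in F$, the minimality of $p$ gives $p^TQv\ge\|p\|_Q^2$. Therefore
$$\tau g^Tp=\lambda^Tp-Kp^TQv\le-K\|p\|_Q^2 ,$$
and (8) follows from $0<\tau\le1$. Q.E.D.

**Theorem 5.** Let $Q\succ0$, and suppose that at most $q$ bounds lie within distance $\delta$ of $x$. There is a test with at most $n2^{q+1}$ steps such that every quadratic with Hessian $Q$ that passes it has $\|x-x_{opt}\|_\infty<\delta$.

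**Proof of Theorem 5.** Take $K=1$. Each slice has at most $2^q$ faces. For each face use the step $\bar p$, where $p$ is its point of least $Q$-norm. If the test is passed, (7) with $B=Q$ excludes (8). Q.E.D.

The bound $\delta$ cannot be reduced in general, since the minimizer may lie on a bound slightly closer than $\delta$. For $q=0$ the steps lie along the columns of $Q^{-1}$, so no eigenvectors are needed.

## 7. Reducing the Number of Steps.

The test need not contain each point $p$ of Lemma 2. It is enough for $p$ to be a convex combination of tested points whose norms are not much larger. We shall find such points on the edges of a small family of sections of the slice. A section is defined by no more inequalities than the slice itself, so Lemma 1 bounds the number of its edges.

Let $P\subset\mathbb R^n$ be a nonempty polyhedron, defined by equations and at most $q$ inequalities, with $0\notin P$. It has at most $2^q$ faces, and their dimensions differ by at most $q$. For a nonempty closed set $E\subset P$, let $\mu(E)>0$ be the least Euclidean norm on $E$.

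**Lemma 3.** There is a list of at most $(q+1)^2$ matrices with the following property. For each face $F$ of $P$ of dimension $r\ge1$, some $r\times n$ matrix $\Pi$ on the list satisfies
$$\|\Pi z\|_1\le\|z\|\ \text{ for all } z,\qquad \|\Pi z\|_1\ge\frac{\|z\|}{8n^3}\ \text{ for all $z$ parallel to $F$}. \tag{9}$$

**Proof of Lemma 3.** We use a standard estimate for Gaussian matrices. Let $Y$ be an $r\times n$ matrix of independent standard normal entries. By Markov's inequality, its Frobenius norm is at most $2n$ with probability at least $3/4$. In that case $\|Yz\|_1\le2n^{3/2}\|z\|$ for all $z$.

In an orthonormal basis of the directions parallel to $F$, the restriction of $Y$ is an $r\times r$ standard normal matrix. The distance of any one column from the span of the others is distributed as the absolute value of a standard normal variable. So with probability at least $3/4$, all these distances are at least $1/(4n)$. In that case, considering the largest coordinate of $z$ in this basis gives $\|Yz\|_1\ge\|Yz\|\ge\|z\|/(4n^{3/2})$ for $z$ parallel to $F$.

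Thus $\Pi=Y/(2n^{3/2})$ satisfies (9) with probability at least $1/2$. Take $q+1$ independent matrices. The probability that all of them fail for some face of dimension $r$ is at most $2^q2^{-q-1}<1$. There are at most $q+1$ values of $r$ to consider. Q.E.D.

**Lemma 4.** Let $\Gamma\ge17n^3$, let $1\le k\le n$ be an integer, and put $T=\lceil(q+1)/k\rceil$. There is a set $Z\subset P$ with
$$|Z|\le(q+2)^4(2en/k)^k\,V_{q+1}$$
and the following property. If $F$ is a face of $P$ and $y\in F$ satisfies $\|y\|\le\Gamma\mu(F)$, then $y$ is a convex combination of points of $Z$ of norm at most $\Gamma^{T+1}\|y\|$.

**Proof of Lemma 4.** Take a matrix $\Pi$ from Lemma 3, with $r$ rows, and a vector $\eta\in\{0,\pm1\}^r$ with at most $k$ nonzero entries. Define the section
$$P(\Pi,\eta)=\{z\in P\mid(\Pi z)_i=0\text{ whenever }\eta_i=0\}.$$
Put into $Z$ the vertices of $P$ and of all these sections.

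Next, consider each edge $E$ of each section $P(\Pi,\eta)$ on which $\eta^T\Pi z$ is not constant. For each integer power $\alpha$ of $\Gamma$ with
$$\mu(E)/\Gamma\le\alpha<\Gamma^{T+1}\mu(E), \tag{10}$$
put into $Z$ the point of $E$, if there is one, at which $\eta^T\Pi z=\alpha$.

There are $T+2\le q+3$ powers in (10). By Lemma 1, each section contributes at most
$$\big(1+(q+1)(q+3)\big)V_{q+1}=(q+2)^2V_{q+1}$$
points. There are at most $(q+1)^2(2en/k)^k$ sections, and $P$ has at most $V_{q+1}$ vertices. This proves the bound on $|Z|$.

Now let $F$ and $y$ be given. Let $\alpha_0$ be the least integer power of $\Gamma$ that is at least $\|y\|$, and put $\alpha_t=\Gamma^t\alpha_0$. Thus
$$\alpha_0<\Gamma\|y\|\le\Gamma^2\mu(F).$$
We prove the following assertion by induction for $t=0,\dots,T$:

> The point $y$ is a convex combination of points of $F$ of norm at most $\alpha_t$, each of which lies in $Z$ or in a face of dimension at most $\dim F-tk$.

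This is immediate for $t=0$. For $t=T$ it proves the lemma, because $Tk>q$ and no face has so small a dimension.

Let $t<T$, and let $z\notin Z$ be one of the points in the combination. Let $F_1\subset F$ be the face containing $z$ in its relative interior. Its dimension $r$ satisfies $1\le r\le\dim F-tk$. Choose $\Pi$ satisfying (9) for $F_1$, and put
$$X=\{w\in F_1\mid\|\Pi w\|_1\le\alpha_t\}.$$
By (9), $z\in X$, and every $w\in X$ satisfies
$$\|w\|\le\|z\|+8n^3\|\Pi(w-z)\|_1\le(1+16n^3)\alpha_t\le\alpha_{t+1}.$$
Hence $X$ is a polytope, and $z$ is a convex combination of its vertices.

Let $w$ be such a vertex, and let $F_2\subset F_1$ be the face of $P$ containing $w$ in its relative interior. If $\dim F_2\le r-k$, then $w$ is as required at stage $t+1$. We assume that $\dim F_2\ge r-k+1$ and show that $w\in Z$.

If $\|\Pi w\|_1<\alpha_t$, then $w$ is a vertex of $P$, so $w\in Z$. Otherwise let $\eta$ be the vector of signs of $\Pi w$, so that $\eta^T\Pi w=\alpha_t$. Let $L$ be the space of vectors $v$ parallel to $F_2$ such that $(\Pi v)_i=0$ whenever $\eta_i=0$.

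If $v\in L$ and $\eta^T\Pi v=0$, then $w\pm\xi v\in X$ for small $\xi>0$. Since $w$ is a vertex, $v=0$. Thus the functional $\eta^T\Pi$ is injective on $L$, and $\dim L\le1$. If $\eta$ has $j$ nonzero entries, then
$$1\ge\dim L\ge\dim F_2-(r-j)\ge j-k+1 .$$
So $j\le k$, and $P(\Pi,\eta)$ is one of our sections.

The set $E=F_2\cap P(\Pi,\eta)$ is a face of this section. Its dimension is $\dim L$, because $w$ is in the relative interior of $F_2$. If this dimension is 0, then $w$ is a vertex of the section, so $w\in Z$. If it is 1, then $E$ is an edge on which $\eta^T\Pi$ is not constant. In this case
$$\mu(E)\le\|w\|\le\Gamma\alpha_t,\qquad \alpha_t\le\alpha_{T-1}<\Gamma^{T+1}\mu(F)\le\Gamma^{T+1}\mu(E).$$
So $\alpha_t$ satisfies (10), and again $w\in Z$. This completes the induction. Q.E.D.

Lemma 4 covers all points of nearly least norm on a face. This is why the resulting test needs only an approximation to the Hessian.

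**Theorem 6.** Let $G\succ0$ and $\omega\ge1$, and let $q\ge0$ and $1\le k\le n$ be integers. Put
$$\Gamma=\max(17n^3,\omega),\qquad T=\lceil(q+1)/k\rceil,\qquad K=\Gamma^{2T+3}.$$
Suppose that at most $q$ bounds lie within distance $K\delta$ of $x$. There is a test with at most
$$2n(q+2)^4(2en/k)^k\,V_{q+1} \tag{11}$$
steps with the following property. If $f$ is twice continuously differentiable, $G\preceq\nabla^2f\preceq\omega G$ on $C$, and $f$ passes the test, then $\|x-x_{opt}\|_\infty<K\delta$.

**Proof of Theorem 6.** Apply Lemma 4 to the image of each slice under $G^{1/2}$, and map the resulting sets back. The test consists of the steps $\bar z$ for all points $z$ so obtained. Its size is at most (11). If $f$ passes, then (7) gives
$$g^Tz\ge-\tfrac\omega2\|z\|_G^2\qquad\text{for all these } z. \tag{12}$$

Let $u=x_{opt}$ and $Q=\int_0^1\nabla^2f(\tau u)\,d\tau$. Then $G\preceq Q\preceq\omega G$ and $\nabla f(u)=g+Qu$. So $u$ also satisfies the optimality conditions for $g^Ts+\frac12s^TQs$ on $C$.

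Suppose that $\|u\|_\infty\ge K\delta$, and take $F$ and $p$ from Lemma 2. Then
$$\|p\|_G\le\|p\|_Q=\min_{s\in F}\|s\|_Q\le\Gamma\min_{s\in F}\|s\|_G .$$
By Lemma 4, $p$ is a convex combination of points $z$ that satisfy (12) and have $\|z\|_G\le\Gamma^{T+1}\|p\|_G$. Hence
$$g^Tp\ge-\tfrac\omega2\,\Gamma^{2T+2}\|p\|_G^2>-K\|p\|_Q^2 ,$$
which contradicts (8). Q.E.D.

For $k=1$ the number of steps is $O(n^2(q+2)^4\varphi^q)$. By Theorem 3 and (2), when $q\ge2$ variables are on their bounds and there are no other bounds, this is within a polynomial factor of the least number that gives a worst case error independent of $\kappa$. A larger $k$ improves the constant $K$.

**Proof of Theorem 1(b).** Choose $\theta\in(0,1)$ so that $(2e/\theta)^\theta\varphi<\varphi+\epsilon$. Apply Theorem 6 with $q=n$, $\omega=2$ and $k=\lceil\theta n\rceil$. Then $T\le\lceil2/\theta\rceil$, so $\sqrt n\,K\le n^A$ for $n\ge2$ and some $A$ depending only on $\theta$.

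The sides of the box are longer than $2K\delta$. Each variable therefore has at most one bound within distance $K\delta$ of $x$, as required. Finally, $(2en/k)^k\le(2e/\theta)^{\theta n+1}$. By (2), the number (11) is at most $(\varphi+\epsilon)^n$ for large $n$. Q.E.D.

## 8. Summary.

Without constraints, Theorem 7 of [1] removes the condition number from the convergence test at no extra cost in evaluations. On a box with long sides, the same improvement costs $\varphi^{n+o(n)}$ trial steps in the worst case. Below this threshold no choice of steps avoids the linear dependence on $\kappa$ of the coordinate test, even when the Hessian is known exactly. Above it, an approximation to the Hessian within a constant factor is enough. The tests constructed here locate the threshold and are too large for routine use when many bounds are nearly active.

We have not determined the polynomial factor in the threshold, or the sharp base for the procedures of Section 5. For very narrow boxes, both bounds of a variable count toward $q$. Theorems 5 and 6 remain valid there, but we do not claim that they are sharp.
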